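\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\hu}{\widehat u}
\newcommand{\hv}{\widehat v}
\newcommand{\hV}{\widehat V}
\newcommand{\hP}{\widehat P}
\newcommand{\hU}{\widehat U}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\uC}{\ul C}
\newcommand{\uS}{\ul S}
\newcommand{\uP}{\ul P}
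\newcommand{\uom}{\ul\omega}
\newcommand{\urho}{\ul{\smash\rho}}
\newcommand{\opr}{(1+O(\mu))}

\title{Structured Mixed Stability and Floating-Point Convergence\\ of Square-Root-Free Unitary Core Chasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Esquivel-Rosado, Aurentz, Barbarino and Quintana proved that each turnover of their square-root-free unitary QR algorithm has a small unstructured backward error, and that a strictly structured backward error need not exist. We prove that an entire sweep of the same algorithm, with any unimodular shift, is stable in a structured mixed sense. If each input and output parameter is changed by $O(\mu)$, where $\mu$ is the unit roundoff, the computed sweep becomes an exact QR step between exactly unitary Hessenberg matrices. The constant does not depend on the order $n$. Consequently a sweep moves the eigenvalues by $O(\mu)$, where adding the errors of the turnovers gives $O(n\mu)$. For a unimodular shift of Wilkinson type we also prove global convergence in floating-point arithmetic. With a deflation tolerance equal to a suitable fixed multiple of $\mu$, all eigenvalues are found in $O(n\log(1/\mu))$ sweeps with error $O(n\mu\log(1/\mu))$. The results hold in the standard rounding model without underflow or overflow, for parameters normalized to working precision, and need no assumption on the spectrum.
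\end{abstract}

\section{Introduction}

Some of the most informative error analyses for tridiagonal and bidiagonal matrices perturb the output as well as the input. The analysis of the differential qd algorithm by Fernando and Parlett \cite{FP} is the model: after a few units of roundoff are added to each parameter on both sides, the computed step is exact. Such a \emph{mixed} result respects the structure of the matrix, and it lets one apply identities from exact arithmetic to computed quantities. This paper gives a result of that kind for the square-root-free QR algorithm for unitary upper Hessenberg matrices.

The unitary QR algorithm is due to Gragg \cite{G86}. Its first form was unstable, and Gragg later proposed a formula that removes the responsible cancellation \cite{G99}. Stewart \cite{St} identified the growth of normalization errors as a second source of instability, and proved that a suitably modified rational algorithm is stable for unimodular shifts. Aurentz, Mach, Vandebril and Watkins \cite{AMVW} gave a backward stable implementation based on core chasing.

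Our starting point is the recent paper of Esquivel-Rosado, Aurentz, Barbarino and Quintana \cite{EABQ}, which derives a square-root-free core-chasing algorithm from a symmetry of the turnover. Their stability theorem \cite[Theorem 5.3]{EABQ} says that one computed turnover is exact after an $O(\mu)$ perturbation of one factor, where $\mu$ is the unit roundoff. The perturbed factor is in general neither unitary nor a core transformation, and adding these errors over a sweep of order $n$ gives $O(n\mu)$. They also compare a single turnover with an exact one on normalized data \cite[Theorem 3.3]{EABQ}. These comparisons do not join up into an exact sweep, because the rotation passed from one turnover to the next is perturbed differently in each. Finally, they show that the errors cannot in general be placed on the input parameters alone.

Convergence has been studied separately from stability. Wang and Gragg \cite{WG02,WG03} proved global convergence of the unitary QR algorithm with shifts of Wilkinson type in exact arithmetic. Normwise backward stability does not transfer such a proof to floating-point arithmetic, since a QR step can be forward unstable. Banks, Garza-Vargas and Srivastava \cite{BGS} overcame this for dense Hessenberg matrices with randomized shifts, at a precision that depends on a lower bound for the eigenvalue gaps; see also \cite{Co} for recent precision bounds for the dense Schur decomposition. To our knowledge, neither a dimension-independent error bound for a sweep nor a floating-point convergence proof has been given for a unitary QR algorithm with $O(n)$ work per sweep. We prove both.

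Section~\ref{sec:exact} recalls the sweep in exact arithmetic, together with a perturbation bound for its parameters. Section~\ref{sec:nearly} introduces a change of variables that describes a core transformation by one unconstrained complex number, and then states the floating-point algorithm.

Section~\ref{sec:stab} contains the main result, Theorem~\ref{thm:main}. The rotation that is chased down the matrix acquires two real rounding errors in each turnover, and both can be absorbed by the complex number that describes the current core. The whole sweep is then exact for parameters perturbed by $O(\mu)$, uniformly in $n$. The turnover of \cite{EABQ} is used without modification. An example in IEEE arithmetic shows that the perturbation of the output cannot be omitted from the theorem.

Section~\ref{sec:conv} applies the theorem to convergence. For a unimodular shift of Wilkinson type, an exact sweep reduces a product of the last two subdiagonal entries to at most $8/9$ of its value. A computed sweep reduces it to at most $9/10$ of its value until some subdiagonal entry is $O(\mu)$. This gives all eigenvalues to accuracy $\delta$, deterministically, in $O(n^2\log(n/\delta))$ operations with $\log_2(n/\delta)+\log_2\log(n/\delta)+O(1)$ bits of precision.

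\section{The Square-Root-Free Core-Chasing Algorithm}\label{sec:exact}

The material in this section is known. We include short proofs to fix the conventions. All matrix norms are spectral norms.

\subsection{Core transformations}
A \emph{unitary list} of order $n$ is a sequence $P=(u_k,v_k)_{k=1}^n$ with
\[
u_k\in\mathbb C,\qquad v_k\ge0,\qquad |u_k|^2+v_k^2=1,\qquad v_n=0 .
\]
It is \emph{unreduced} if $v_k>0$ for all $k<n$. For $k<n$, the core transformation $U_k$ agrees with the identity outside rows and columns $k,k+1$, where it has the block
\[
[U_k]=\begin{bmatrix}u_k&-v_k\\ v_k&\ol u_k\end{bmatrix}.
\]
Put $U_n=\diag(1,\dots,1,u_n)$ and $U(P)=U_1\cdots U_n$. With $u_0=1$, the entries of this unitary upper Hessenberg matrix are
\begin{equation}\label{eq:entries}
U(P)_{j+1,j}=v_j,\qquad U(P)_{ij}=(-1)^{j-i}\,\ol u_{i-1}v_i\cdots v_{j-1}u_j\quad(i\le j).
\end{equation}

\subsection{The exact sweep}
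Let $P$ be unreduced, $n\ge2$ and $|\rho|=1$. Starting from the \emph{state} $(C_0,S_0,\omega_0)=(1,0,-\rho)$, define
\begin{align}
&t_k=\ol\omega_{k-1}u_k,\qquad z_k=1+t_k,\qquad N_k=C_{k-1}|z_k|^2+v_k^2 &&(1\le k\le n),\label{eq:s1}\\
&C_k=\frac{C_{k-1}|z_k|^2}{N_k},\qquad S_k=\frac{v_k^2}{N_k},\qquad \omega_k=-\rho\,\omega_{k-1}\frac{z_k^2}{|z_k|^2} &&(1\le k<n),\label{eq:s2}\\
&\hu_{k-1}=\ol\rho\,(S_{k-1}u_k-C_{k-1}\omega_{k-1}),\qquad \hv_{k-1}^{\,2}=S_{k-1}N_k &&(1<k\le n),\label{eq:s3}
\end{align}
and $(\hu_n,\hv_n)=(u_n,0)$. For $k<n$ we have $|t_k|<1$, so $z_k\neq0$, $C_k>0$, $S_k>0$ and $C_k+S_k=1$. We call $\hP=(\hu_k,\hv_k)$, with $\hv_k\ge0$, the \emph{exact sweep} of $P$ with shift $\rho$. It is a unitary list, because
\begin{equation}\label{eq:unit}
|St-C|^2+S\bigl(C|1+t|^2+v^2\bigr)=1\qquad\text{if } C+S=1 \text{ and } |t|^2+v^2=1 .
\end{equation}

\begin{lemma}[The Sweep Is a QR Step \cite{EABQ}]\label{lem:qr}
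There is a unitary $Q$, with first column parallel to $(U(P)-\rho I)e_1$, such that $U(\hP)=Q^*U(P)Q$.
\end{lemma}

\begin{proof}
Suppose first that $z_n\ne0$, and use \eqref{eq:s2} also for $k=n$. Work with $U(P)\oplus\ol u_n$, so that $U_n$ is a core transformation of the same form as the others. Let $c_k=\sqrt{C_k}$, $s_k=\sqrt{S_k}$, $\sigma_0=1$, $\gamma_0=-\rho$, $\sigma_k=-\rho\sigma_{k-1}z_k/|z_k|$ and $\gamma_k=-\ol\rho\gamma_{k-1}$. Then $\omega_k=\gamma_k\sigma_k^2$. Define cores in rows $k,k+1$ by
\[
[Q_k]=\begin{bmatrix}c_k\sigma_k&-s_k\\ s_k&c_k\ol\sigma_k\end{bmatrix},\qquad
[\tQ_k]=\begin{bmatrix}-\ol\rho\gamma_kc_k\sigma_k&\ol\rho s_k\\ -\rho s_k&-\rho\ol\gamma_kc_k\ol\sigma_k\end{bmatrix}.
\]
The first column of $[Q_1]$ is $(u_1-\rho,v_1)^T/\sqrt{N_1}$. The initial fusion and the symmetric turnover \cite[Section 2.3 and Corollary 3.2]{EABQ} are the identities
\[
Q_1^*U_1=\tQ_1,\qquad \tQ_{k-1}U_kQ_{k-1}=Q_k\hU_{k-1}\tQ_k\quad(1<k\le n).
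\]
Hence the similarity by $Q_1\cdots Q_n$ produces $\hU_1\cdots\hU_{n-1}\tQ_nQ_n$. Since $s_n=0$, the cores $Q_n$ and $\tQ_n$ are diagonal. Since $|t_n|=1$, we have $z_n/\ol z_n=t_n$, so $-\ol\rho\omega_n=u_n$ and $[\tQ_nQ_n]=\diag(u_n,\ol u_n)$. Deleting the last row and column proves the claim. If $z_n=0$, rotate $u_n$ slightly and pass to the limit, using the continuity of \eqref{eq:s3} and the compactness of the unitary group.
\end{proof}

\subsection{Perturbing the parameters}
For unitary matrices $A$ and $B$ of the same order, let
\[
\dd(A,B)=\min_{W\text{ unitary}}\|A-W^*BW\| .
\]
This function is symmetric and satisfies the triangle inequality. By a theorem of Bhatia and Davis \cite{BD}, the eigenvalues of unitary $A$ and $B$ can be paired so that paired eigenvalues differ by at most $\|A-B\|$. The same is therefore true with $\dd(A,B)$ in place of $\|A-B\|$.

If $p_0=1$ and $p_1,\dots,p_n$ are unimodular, \eqref{eq:entries} shows that the list $(p_ku_k,v_k)$ has the matrix $\diag(p_0,\dots,p_{n-1})^*\,U(P)\diag(p_1,\dots,p_n)$. Thus
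\begin{equation}\label{eq:gauge}
U\bigl((p_ku_k,v_k)_{k=1}^n\bigr)\ \text{ is unitarily similar to }\ \diag(p_1/p_0,\dots,p_n/p_{n-1})\,U(P).
\end{equation}
The next lemma combines this with the odd--even reordering of Ammar, Gragg and Reichel \cite{AGR}. See \cite{BBF} for related perturbation bounds.

\begin{lemma}[Perturbation of the Parameters]\label{lem:pert}
Let $P$ and $P'$ be unitary lists of order $n$, and let $\eta_0=0,\eta_1,\dots,\eta_n$ be real. If
\[
|u_k'-e^{i\eta_k}u_k|\le\epsilon,\qquad |v_k'-v_k|\le\epsilon,\qquad |\eta_k-\eta_{k-1}|\le\epsilon\qquad(1\le k\le n),
\]
then $\dd(U(P),U(P'))\le4\epsilon$.
\end{lemma}

\begin{proof}
By \eqref{eq:gauge}, removing the phases costs at most $\epsilon$, so assume that all $\eta_k$ vanish. Let $L_k$ and $R_k$ be the products of the odd- and even-numbered cores among $U_1,\dots,U_k$. Put $X_k=U_k\cdots U_n$, $X_{n+1}=I$ and $M_k=L_kX_{k+1}R_k$. Cores whose indices differ by more than one commute. Hence $M_{k+1}=M_k$ for even $k$, and $M_{k+1}=X_{k+2}M_kX_{k+2}^*$ for odd $k$. So $U(P)=M_1$ is unitarily similar to $M_n=L_nR_n$, and likewise for $P'$. The factors $L_n$ and $R_n$ are block diagonal, and each block changes by at most $\sqrt2\,\epsilon$ when $P$ is replaced by $P'$. The total is at most $(1+2\sqrt2)\epsilon\le 4\epsilon$.
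\end{proof}

\section{Nearly-Unitary Parameters}\label{sec:nearly}

\subsection{A change of variables}
The pair $(t_k,v_k)$ enters \eqref{eq:s2} only through the number $w_k=(1+t_k)/v_k$. Given $C_k+S_k=1$, those equations are equivalent to
\begin{equation}\label{eq:state}
\frac{C_k}{S_k}=C_{k-1}|w_k|^2,\qquad \omega_k=-\rho\,\omega_{k-1}\frac{w_k^2}{|w_k|^2}.
\end{equation}
A relative error in $C_k/S_k$ can thus be attributed to the modulus of $w_k$, and an error in the phase of $\omega_k$ to its argument. We need to know that such changes of $w_k$ come from small changes of the core, however large or small $w_k$ may be. For $\re w\neq0$ define
\[
T(w)=\frac{w^2-1}{1+|w|^2},\qquad Y(w)=\frac{2|\re w|}{1+|w|^2}.
\]

\begin{lemma}[Recovering a Core from $w$]\label{lem:w}
Let $w$ and $w'=we^{\kappa+i\beta}$, with $\kappa,\beta$ real, have nonzero real parts.
\begin{enumerate}
\item[(i)] $Y(w)>0$, $|T(w)|^2+Y(w)^2=1$ and $(1+T(w))^2=w^2Y(w)^2$. Moreover, if $|t|^2+v^2=1$, $v>0$ and $w=(1+t)/v$, then $T(w)=t$ and $Y(w)=v$.
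\item[(ii)] $|T(w')-T(w)|\le|\kappa|+2|\beta|$ and $|Y(w')-Y(w)|\le|\kappa|+|\beta|$.
\item[(iii)] If $\beta=0$, then $Y(w')/Y(w)$ and $(1+T(w'))/(1+T(w))$ lie in $[e^{-2|\kappa|},e^{2|\kappa|}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertions of (i) follow from $|w^2-1|^2+4(\re w)^2=(1+|w|^2)^2$ and
\begin{equation}\label{eq:onePlusT}
1+T(w)=\frac{2w\re w}{1+|w|^2}.
\end{equation}
If $w=(1+t)/v$, then $\re w>0$ and $1+|w|^2=(2+2\re t)/v^2=2\re w/v$. Hence $Y(w)=v$, and \eqref{eq:onePlusT} gives $1+T(w)=wv=1+t$.

For (ii), write $w=e^{i\phi}\tan\psi$ with $0<\psi<\pi/2$. Then
\[
T=e^{2i\phi}\sin^2\psi-\cos^2\psi,\qquad Y=|\cos\phi|\sin2\psi .
\]
Both functions are $2$-Lipschitz in $\psi$. In $\phi$ their Lipschitz constants are at most $2$ and $1$. Passing to $w'$ changes $\phi$ by $\beta$, and changes $\psi$ by at most $|\kappa|/2$ because $d\psi/d\log|w|=\sin\psi\cos\psi$.

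In (iii), the first ratio equals $e^\kappa(1+|w|^2)/(1+e^{2\kappa}|w|^2)\in[e^{-|\kappa|},e^{|\kappa|}]$. By \eqref{eq:onePlusT}, the second ratio is $e^\kappa$ times the first.
\end{proof}

\subsection{The sweep in floating-point arithmetic}
We use the standard model \cite{Hi}, with no underflow or overflow. Real operations have relative error at most $\mu$. Complex operations, including the modulus and the square root, have a possibly complex relative error $O(\mu)$.

Throughout the paper, \emph{the constants in $O(\cdot)$ are absolute, and $\mu$ is assumed smaller than an absolute constant.} In particular, no relation between $n$ and $\mu$ is assumed.

The algorithm stores $u_k$ and a number $V_k\ge0$ that represents $v_k^2$, with $V_n=0$. For stored data, $v_k$ denotes the exact value $\sqrt{V_k}$, which is never computed. The stored list is \emph{nearly-unitary} if every defect $|u_k|^2+V_k-1$ is at most $16\mu$ in modulus. Rounding a unitary list gives such a list. Its \emph{projection} $\uP$ is the unitary list with pairs $(u_k,v_k)/\sqrt{|u_k|^2+V_k}$. Similarly, $\rho$ is \emph{nearly-unimodular} if $\bigl||\rho|^2-1\bigr|\le16\mu$, and we write $\urho=\rho/|\rho|$.

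Following \cite{EABQ}, we \emph{renormalize} a pair $(u,V)$ by computing
\[
x=|u|^2+V,\qquad u\leftarrow u(3-x)/2,\qquad V\leftarrow V(2-x).
\]
A single number is renormalized by taking $V=0$. If the old defect is $h$, the new defect is at most $9\mu+O((|h|+\mu)^2)$ in modulus. Indeed, the terms linear in $h$ cancel, the computation of $x$ contributes $3\mu$ to first order, and the scaling contributes $6\mu$. Therefore:
\begin{equation}\label{eq:renorm}
\parbox{0.84\textwidth}{\emph{If the defect is $O(\mu)$, renormalization changes $u$ and $V$ by factors $1+O(\mu)$ and leaves a defect of modulus at most $16\mu$.}}
\end{equation}

The following sweep is built from the square-root-free turnover with renormalization of \cite[Section 4.2]{EABQ}. The second formula for $z_k$ is Gragg's \cite{G99}.

\begin{algo}[Square-Root-Free Sweep]\label{alg:sweep}
The input is an unreduced nearly-unitary list of order $n\ge2$ and a nearly-unimodular shift $\rho$. Set $(C_0,S_0,\omega_0)=(1,0,-\rho)$. For $k=1,\dots,n$:
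\begin{enumerate}
\item Compute
\[
t_k=\ol\omega_{k-1}u_k,\qquad
z_k=\begin{cases}1+t_k,&\re t_k\ge0,\\[1mm] \dfrac{V_k+2i\im t_k}{1-\ol t_k},&\re t_k<0,\end{cases}
\qquad N_k=C_{k-1}|z_k|^2+V_k .
\]
\item If $k<n$, compute $C_k=C_{k-1}|z_k|^2/N_k$, $S_k=V_k/N_k$ and $\omega_k=-\rho\omega_{k-1}z_k^2/|z_k|^2$, and renormalize $\omega_k$.
\item If $k>1$, compute $\hV_{k-1}=S_{k-1}N_k$ and $\hu_{k-1}=\ol\rho(S_{k-1}u_k-C_{k-1}\omega_{k-1})$, except that $\hu_{k-1}=\ol\rho u_k$ if $N_k=0$. Renormalize $(\hu_{k-1},\hV_{k-1})$.
\end{enumerate}
Finally set $(\hu_n,\hV_n)=(u_n,0)$.
\end{algo}

\section{Numerical Stability}\label{sec:stab}

In this section the symbols of Algorithm~\ref{alg:sweep} denote computed values, and $\hv_k=\hV_k^{1/2}$. We first collect the errors of one turnover and then construct one exact sweep that accounts for all of them.

\subsection{Local errors}
Normalize the computed quantities by setting
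\[
(\uC_k,\uS_k)=\frac{(C_k,S_k)}{C_k+S_k},\qquad \uom_k=\frac{\omega_k}{|\omega_k|},\qquad
(t_k^\circ,v_k^\circ)=\frac{(t_k,v_k)}{\sqrt{|t_k|^2+V_k}},
\]
and put $w_k=(1+t_k^\circ)/v_k^\circ$ for $k<n$. The treatment of $z_k$ in the next proof is that of \cite[Theorem 3.3 and Lemma 5.1]{EABQ}.

\begin{lemma}[Errors in One Turnover]\label{lem:local}
Algorithm~\ref{alg:sweep} does not break down, and its output is nearly-unitary. For $1\le k\le n$,
\begin{equation}\label{eq:l1}
u_k=\uom_{k-1}t_k^\circ+O(\mu),\qquad v_k=v_k^\circ\opr .
\end{equation}
For $1\le k<n$ there are real numbers $\kappa_k,\delta_k=O(\mu)$ such that
\begin{equation}\label{eq:l2}
\frac{\uC_k}{\uS_k}=\uC_{k-1}|w_k|^2e^{2\kappa_k},\qquad
\uom_k=-\urho\,\uom_{k-1}\frac{w_k^2}{|w_k|^2}\,e^{2i\delta_k}.
\end{equation}
For $1<k\le n$,
\begin{equation}\label{eq:l3}
\begin{aligned}
\hu_{k-1}&=\urho^{-1}\uom_{k-1}\bigl(\uS_{k-1}t_k^\circ-\uC_{k-1}\bigr)+O(\mu),\\
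\hV_{k-1}&=\uS_{k-1}\bigl(\uC_{k-1}|1+t_k^\circ|^2+(v_k^\circ)^2\bigr)\opr .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Assume that $C_{k-1}>0$, $S_{k-1}\ge0$, $|C_{k-1}+S_{k-1}-1|\le16\mu$, and that $\omega_{k-1}$ is nearly-unimodular. This holds for $k=1$. Then $t_k=\ol\omega_{k-1}u_k\opr$, so $|t_k|^2+V_k=1+O(\mu)$. Hence $(t_k,v_k)=\lambda(t_k^\circ,v_k^\circ)$ with a \emph{real} number $\lambda=1+O(\mu)$, which gives \eqref{eq:l1}.

We claim that
\begin{equation}\label{eq:z}
z_k=(1+t_k^\circ)\opr .
\end{equation}
If $\re t_k\ge0$, this follows from $|1+t_k^\circ|\ge1$. Otherwise, the real and imaginary parts of $V_k+2i\im t_k$ are $\lambda^2$ and $\lambda$ times those of
\[
(v_k^\circ)^2+2i\im t_k^\circ=\bigl(1-\ol{t_k^\circ}\bigr)(1+t_k^\circ).
\]
So the numerator has relative error $O(\mu)$. The same is true of the denominator, since $|1-\ol{t_k^\circ}|\ge1$. This proves \eqref{eq:z}.

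Let $k<n$. Then $V_k>0$ and $|t_k^\circ|<1$, so $z_k\ne0$ and $N_k,C_k,S_k>0$. These three numbers are formed from $z_k$, $C_{k-1}$ and $V_k$ without cancellation. Thus $C_k/S_k=(C_{k-1}|z_k|^2/V_k)\opr$. Also $C_k$ and $S_k$ are obtained by dividing two positive numbers by their computed sum, so $|C_k+S_k-1|\le2\mu+O(\mu^2)$. Before renormalization, $\omega_k=-\rho\omega_{k-1}(z_k^2/|z_k|^2)\opr$. By \eqref{eq:renorm} this remains true afterwards, and $\omega_k$ is then nearly-unimodular. Together with \eqref{eq:z}, these facts give \eqref{eq:l2}. They also restore the induction hypothesis with the same constants, so no constant grows with $k$.

Let $k>1$. If $N_k\ne0$, then \eqref{eq:l1} and \eqref{eq:z} give \eqref{eq:l3} before renormalization. If $N_k=0$, then $k=n$ and $t_n^\circ=-1$. The leading terms in \eqref{eq:l3} are then $-\urho^{-1}\uom_{n-1}=\ol\rho u_n+O(\mu)$ and $0$, so \eqref{eq:l3} holds in this case too. By \eqref{eq:unit}, the pair $(\hu_{k-1},\hV_{k-1})$ has defect $O(\mu)$ before renormalization. An application of \eqref{eq:renorm} finishes the proof.
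\end{proof}

\subsection{Structured mixed stability}
The main theorem has two forms. In the first, every parameter moves by $O(\mu)$. In the second, the subdiagonal entries move by small \emph{relative} amounts, and the phases of the $u_k$ may drift slowly along the list. By \eqref{eq:gauge}, this drift amounts, up to similarity, to multiplying the matrix by a diagonal unitary matrix within $O(\mu)$ of the identity.

\begin{theorem}[Structured Mixed Stability of the Sweep]\label{thm:main}
Apply Algorithm~\ref{alg:sweep} to an unreduced nearly-unitary list of any order $n\ge2$, with any nearly-unimodular shift $\rho$. For each of (a) and (b) below there is an unreduced, exactly unitary list $P'=(u_k',v_k')$, with exact sweep $\hP'=(\hu_k',\hv_k')$ for the shift $\rho/|\rho|$, such that the stated estimates hold for $1\le k\le n$.
\begin{enumerate}
\item[(a)] Absolute form:
\begin{alignat*}{2}
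u_k'&=u_k+O(\mu),&\qquad v_k'&=v_k+O(\mu),\\
\hu_k'&=\hu_k+O(\mu),& \hv_k'&=\hv_k+O(\mu).
\end{alignat*}
\item[(b)] Relative form: there are real $\eta_k$ with $\eta_0=0$ and $\eta_k-\eta_{k-1}=O(\mu)$ such that
\begin{alignat*}{2}
u_k'&=e^{i\eta_k}u_k+O(\mu),&\qquad v_k'&=v_k\opr,\\
\hu_k'&=e^{i\eta_k}\hu_k+O(\mu),& \hv_k'&=\hv_k\opr .
\end{alignat*}
\end{enumerate}
The constants do not depend on $n$, $k$, the list or the shift.
\end{theorem}

\begin{proof}
Let $\kappa_k$ and $\delta_k$ be as in Lemma~\ref{lem:local}. Let $\beta_1,\dots,\beta_{n-1}=O(\mu)$ be real numbers, to be chosen at the end, such that
\[
w_k'=w_ke^{\kappa_k+i\beta_k}
\]
has nonzero real part. Put $\eta_0=0$, $\eta_k=\eta_{k-1}+2(\beta_k-\delta_k)$ for $1\le k<n$, and $\eta_n=\eta_{n-1}$. Define
\[
(t_k',v_k')=\bigl(T(w_k'),Y(w_k')\bigr)\quad(k<n),\qquad (t_n',v_n')=(t_n^\circ,0),\qquad
u_k'=e^{i\eta_{k-1}}\uom_{k-1}t_k' .
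\]
By Lemma~\ref{lem:w}(i) and $|t_n^\circ|=1$, the list $P'=(u_k',v_k')$ is unitary and unreduced.

We claim that the exact sweep of $P'$ with shift $\urho$ passes through the states
\begin{equation}\label{eq:shadow}
\bigl(\uC_k,\ \uS_k,\ e^{i\eta_k}\uom_k\bigr),\qquad 0\le k<n .
\end{equation}
This is true for $k=0$. If it is true for $k-1$, then the exact value of $t$ at step $k$ is $t_k'$. Lemma~\ref{lem:w}(i) gives $((1+t_k')/v_k')^2=(w_k')^2$. By \eqref{eq:state} and \eqref{eq:l2}, the next exact value of $C/S$ is
\[
\uC_{k-1}|w_k'|^2=\uC_{k-1}|w_k|^2e^{2\kappa_k}=\uC_k/\uS_k,
\]
and the next exact value of $\omega$ is
\[
-\urho\,e^{i\eta_{k-1}}\uom_{k-1}\frac{w_k^2}{|w_k|^2}e^{2i\beta_k}
=e^{i(\eta_{k-1}+2\beta_k-2\delta_k)}\uom_k=e^{i\eta_k}\uom_k .
\]
Since $\uC_k+\uS_k=1$, this proves \eqref{eq:shadow}. By \eqref{eq:s3}, the exact outputs for $1<k\le n$ are therefore
\begin{equation}\label{eq:out}
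\hu_{k-1}'=e^{i\eta_{k-1}}\urho^{-1}\uom_{k-1}\bigl(\uS_{k-1}t_k'-\uC_{k-1}\bigr),\qquad
\hv_{k-1}'=\uS_{k-1}^{1/2}\,\Bigl\|\bigl(\uC_{k-1}^{1/2}(1+t_k'),\,v_k'\bigr)\Bigr\|_2 ,
\end{equation}
and $\hu_n'=u_n'$.

Parts (i) and (ii) of Lemma~\ref{lem:w} give $t_k'=t_k^\circ+O(\mu)$ and $v_k'=v_k^\circ+O(\mu)$. Compare the definition of $P'$ with \eqref{eq:l1}, and compare \eqref{eq:out} with \eqref{eq:l3}, using the triangle inequality for the Euclidean norm. Since $\eta_k-\eta_{k-1}=O(\mu)$, we obtain for all $k$
\begin{equation}\label{eq:both}
\begin{alignedat}{2}
u_k'&=e^{i\eta_k}u_k+O(\mu),&\qquad v_k'&=v_k+O(\mu),\\
\hu_k'&=e^{i\eta_k}\hu_k+O(\mu),& \hv_k'&=\hv_k+O(\mu).
\end{alignedat}
\end{equation}

For (a), choose $\beta_k$ with $|\beta_k-\delta_k|\le\mu/n$ and $\re w_k'\ne0$. This is possible because the second condition excludes only isolated values. Then $|\eta_k|\le2\mu$ for all $k$, and (a) follows from \eqref{eq:both}.

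For (b), choose $\beta_k=0$, which is allowed since $\re w_k>0$. Lemma~\ref{lem:w}(iii) gives
\[
v_k'=v_k^\circ\opr,\qquad 1+t_k'=(1+t_k^\circ)\opr
\]
for $k<n$, and these relations are trivial for $k=n$. The relative estimates for $v_k'$ and $\hv_k'$ now follow from \eqref{eq:l1}, \eqref{eq:l3} and \eqref{eq:out}.
\end{proof}

\subsection{Backward stability}
Because the perturbations in Theorem~\ref{thm:main} are structured, Lemma~\ref{lem:pert} applies to them, and the errors of the individual turnovers do not add up.

\begin{corollary}[Dimension-Independent Backward Stability]\label{cor:back}
Under the hypotheses of Theorem~\ref{thm:main}, let $U$ and $\hU$ be the matrices of the projected input and output lists. Then $\dd(U,\hU)=O(\mu)$. That is, there are a unitary $W$ and a matrix $E$ with
\[
\hU=W(U+E)W^*,\qquad U+E\ \text{unitary},\qquad \|E\|=O(\mu).
\]
The eigenvalues of $U$ and $\hU$ can be paired so that they differ by $O(\mu)$.
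\end{corollary}

\begin{proof}
Projection changes each parameter by $O(\mu)$. So Theorem~\ref{thm:main} and Lemma~\ref{lem:pert} give $\dd(U,U(P'))=O(\mu)$ and $\dd(U(\hP'),\hU)=O(\mu)$, while $\dd(U(P'),U(\hP'))=0$ by Lemma~\ref{lem:qr}.
\end{proof}

The order $\mu$ is that of the error caused by rounding the parameters. The matrix $W$ incorporates the reorderings in Lemma~\ref{lem:pert}, so it need not be the product of the computed rotations, and $U+E$ need not be Hessenberg.

\subsection{The output must be perturbed}
The obstruction in \cite[Example 5.4]{EABQ} comes from the unitary defect of the output. One might hope that projecting the output removes it, so that Theorem~\ref{thm:main} would hold with $\hP'$ equal to the projected output. This is false for the given shift, already for $n=2$.

\begin{example}[Projecting the Output Is Not Enough]
Use IEEE double precision, let $y=2^{-30}$, and take
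\[
\rho=1+iy,\qquad (u_1,V_1)=(0,1),\qquad (u_2,V_2)=(-1-2iy,\,0).
\]
Algorithm~\ref{alg:sweep} computes $z_1=1$, $\omega_1=\fl(\rho^2)=1+2iy$, $t_2=-1$ and $N_2=0$. It returns
\[
\hu_1=\fl(\ol\rho u_2)=-1-iy,\qquad \hV_1=0,\qquad \hu_2=-1-2iy .
\]
All renormalization factors round to $1$. The number $\ol{\hu}_1\hu_2=1+2y^2+iy$ has a different argument from $\rho$, and projection does not change arguments.

In an exact sweep of an unreduced list of order $2$ with shift $\urho$, however, $\hv_1'=0$ forces $z_2=0$. Then \eqref{eq:s3} gives $\hu_1'=\urho^{-1}u_2'$, so $\ol{\hu_1'}\,\hu_2'=\urho$. The projected output is therefore not the exact sweep with shift $\urho$ of any unreduced list. Since $v_1=1$, every unitary list whose parameters differ from the input by less than $1$ is unreduced.
\end{example}

\section{Convergence in Floating-Point Arithmetic}\label{sec:conv}

Theorem~\ref{thm:main}(b) preserves products of subdiagonal entries to high relative accuracy. We use it to follow the quantity $v_{n-1}^2v_{n-2}$, whose tridiagonal counterpart was used by Hoffmann and Parlett \cite{HP}.

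\subsection{A unimodular shift}
For a unitary list of order $n\ge2$ and a unimodular number $\zeta$, define the unitary matrix
\[
B(\zeta)=\begin{bmatrix}\ol\zeta u_{n-1}&-\ol\zeta v_{n-1}u_n\\ v_{n-1}&\ol u_{n-1}u_n\end{bmatrix},
\qquad\text{and put}\quad a=\ol u_{n-1}u_n,\quad b=v_{n-1}.
\]
By \eqref{eq:entries}, this is the trailing $2\times2$ block of $U(P)$ with $u_{n-2}$ replaced by $\zeta$. Our shift is the eigenvalue of $B(\zeta)$ closer to $a$, where $\zeta=u_{n-2}/|u_{n-2}|$, or $\zeta=1$ if $u_{n-2}=0$. (Recall that $u_0=1$.) We claim no novelty for this variant of Wilkinson's shift, which to our recollection is also used in the EISCOR library. It is computed from
\begin{equation}\label{eq:shift}
\xi=\sqrt{\ol\zeta u_n},\qquad \alpha=\ol\xi\,\ol u_{n-1}u_n,\qquad
\rho=\xi\Bigl(\re\alpha\pm i\sqrt{V_{n-1}+(\im\alpha)^2}\Bigr),
\end{equation}
with the plus sign if $\im\alpha\ge0$ and the minus sign otherwise, and then $\rho$ is renormalized. This costs $O(1)$ square roots per sweep.

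To verify the formula in exact arithmetic, note that $\ol\xi B(\zeta)$ has determinant $1$ and diagonal $(\ol\alpha,\alpha)$, with $|\alpha|^2+b^2=1$. So the two signs give the two eigenvalues. The chosen sign gives $|\rho-a|=\sqrt{b^2+(\im\alpha)^2}-|\im\alpha|\le b$.

\subsection{Contraction in exact arithmetic}
The next lemma concerns the exact sweep \eqref{eq:s1}--\eqref{eq:s3}, but allows an error $\theta$ in the shift.

\begin{lemma}[Uniform Contraction]\label{lem:contract}
Let $\hP$ be the exact sweep of an unreduced unitary list $P$ with unimodular shift $\rho$. Suppose that $|\zeta|=1$, $\theta\ge0$ and
\begin{equation}\label{eq:H}
\dist(\rho,\spec B(\zeta))\le\theta,\qquad |\rho-a|\le b+\theta .
\end{equation}
\begin{enumerate}
\item[(i)] If $n=2$, $\zeta=1$ and $\theta\le b$, then $\hv_1\le4\theta$.
\item[(ii)] Let $n\ge3$ and $g=v_{n-2}$. If $\bigl|u_{n-2}-|u_{n-2}|\zeta\bigr|\le\theta g^2$ and $\theta\le h\min(b,g)$, where $0\le h\le1/100$, then
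\[
\hv_{n-1}^{\,2}\hv_{n-2}\le\bigl(\tfrac89+12h\bigr)\,v_{n-1}^2v_{n-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\omega=\omega_{n-2}$, $\omega_*=-\rho\zeta$ and
\[
c=\sqrt{C_{n-2}},\quad p=c|z_{n-1}|,\quad \nu=\sqrt{N_{n-1}}=\sqrt{p^2+b^2},\quad
d=|\rho-a|,\quad q=c|\omega-\omega_*| .
\]
Let $\Delta=c|z_{n-1}z_n|$. Then $N_n=C_{n-1}|z_n|^2=\Delta^2/\nu^2$ and $S_{n-1}=b^2/\nu^2$, so
\begin{equation}\label{eq:bhat}
\hv_{n-1}=b\Delta/\nu^2 .
\end{equation}

\emph{Two bounds for $\Delta$.} For unimodular $\chi$ put
\[
F(\chi)=(1+\ol\chi u_{n-1})(1-\ol\rho a)-\ol\rho\,\ol\chi\,u_nb^2 .
\]
By \eqref{eq:s2}, $z_{n-1}z_n=z_{n-1}-\ol\rho u_n\ol\omega\,\ol z_{n-1}$. Since $\ol\omega\,\ol z_{n-1}=\ol\omega+\ol u_{n-1}=\ol u_{n-1}z_{n-1}+\ol\omega b^2$, it follows that $z_{n-1}z_n=F(\omega)$. The triangle inequality gives
\begin{equation}\label{eq:D1}
\Delta\le dp+cb^2 .
\end{equation}
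The function $F$ is affine in $\ol\chi$. Its slope is $u_{n-1}-\ol\rho u_n$, which has modulus $d$. Also $F(\omega_*)=\ol\rho^{\,2}\det(\rho I-B(\zeta))$. Since $B(\zeta)$ is normal, \eqref{eq:H} gives $|F(\omega_*)|\le\theta\|\rho I-B(\zeta)\|$. The off-diagonal entries of $\rho I-B(\zeta)$ have modulus $b$. Its diagonal entries have moduli $|1+\ol\omega_*u_{n-1}|\le|z_{n-1}|+|\omega-\omega_*|$ and $d\le2b$. Hence
\[
c\,\|\rho I-B(\zeta)\|\le p+q+3b\le q+4\nu,
\]
and therefore
\begin{equation}\label{eq:D2}
\Delta\le dq+c|F(\omega_*)|\le(b+2\theta)q+4\theta\nu .
\end{equation}
In case (i) we have $\omega=\omega_0=\omega_*$, so $q=0$. Then \eqref{eq:bhat} and \eqref{eq:D2} give $\hv_1\le4\theta b/\nu\le4\theta$. From now on assume (ii).

\emph{A bound for $q$.} Put $r=|u_{n-2}|$, $c_-=\sqrt{C_{n-3}}$, $\omega_-=\omega_{n-3}$, $z=z_{n-2}$ and $\nu_-=\sqrt{N_{n-2}}\ge g$. Then $c=c_-|z|/\nu_-$ and $\omega=-\rho\omega_-z/\ol z$, so
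\[
q=\frac{c_-}{\nu_-}\,|\omega_-z-\zeta\ol z|,\qquad
\omega_-z-\zeta\ol z=\omega_-+u_{n-2}-\zeta-\zeta\omega_-\ol u_{n-2}.
\]
Replacing $u_{n-2}$ by $r\zeta$ changes the last expression by at most $2\theta g^2$ and turns it into $(1-r)(\omega_--\zeta)$. As $\theta\le h$, we get
\begin{equation}\label{eq:q}
\frac q{\nu_-}\le y+2h,\qquad\text{where}\quad y=\frac{2c_-(1-r)}{\nu_-^2}.
\end{equation}
From $|z|\ge1-r$, $g^2=1-r^2$ and $c_-\le1$ we have
\[
\nu_-^2\ge(1-r)\bigl(c_-^2(1-r)+1+r\bigr)\ge(1-r)(c_-^2+1)\ge2c_-(1-r).
\]
Also $1-r\le g^2$ and $g^2/\nu_-^2=S_{n-2}=1-c^2$. Thus
\begin{equation}\label{eq:y}
y\le\min\{1,\ 2(1-c^2)\}.
\end{equation}

\emph{The contraction factor.} By \eqref{eq:s3}, $\hv_{n-2}=g\nu/\nu_-$. With \eqref{eq:bhat}, the ratio to be bounded is
\[
R=\frac{\hv_{n-1}^{\,2}\hv_{n-2}}{b^2g}=\frac{\Delta^2}{\nu^3\nu_-}.
\]
The bounds \eqref{eq:D1} and \eqref{eq:D2} imply
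\[
\Delta\le(1+h)\,b(p+cb),\qquad \Delta\le(1+2h)\,bq+4h\nu\nu_- .
\]
Multiply them, and use \eqref{eq:q} and $b(p+cb)\le\sqrt2\,\nu^2$. With $x=p/b$, this yields
\begin{equation}\label{eq:R}
R\le(1+h)(1+2h)\,f\cdot(y+2h)+4\sqrt2\,h(1+h),\qquad
f=\frac{x+c}{(1+x^2)^{3/2}}\le\sqrt2 .
\end{equation}
We claim that $fy\le8/9$. On $x\ge0$, the function $(x+1/\sqrt2)(1+x^2)^{-3/2}$ attains its maximum $8/9$ at $x=1/\sqrt8$. If $c\le1/\sqrt2$, the claim follows from $y\le1$. If $c=1/\sqrt2+\ell$ with $\ell>0$, then $f\le8/9+\ell$, and \eqref{eq:y} gives $0\le y\le1-2\sqrt2\,\ell$. So
\[
fy\le\tfrac89+\bigl(1-\tfrac{16\sqrt2}{9}\bigr)\ell\le\tfrac89 .
\]
Now \eqref{eq:R} gives $R\le(1+h)(1+2h)(\frac89+2\sqrt2\,h)+4\sqrt2\,h(1+h)$. The right side is convex for $h\ge0$, equals $8/9$ at $h=0$, and is less than $1.003<8/9+0.12$ at $h=1/100$. Hence $R\le8/9+12h$.
\end{proof}

Taking $\theta=h=0$ gives the factor $8/9$ for the exact shift, for every unreduced list of order at least $3$.

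\subsection{Contraction for the computed sweep}

\begin{lemma}[Contraction in Floating-Point Arithmetic]\label{lem:fl}
There is an absolute constant $\Lambda$ with the following property. Let a nearly-unitary list of order $n\ge2$ satisfy $v_k>\Lambda\mu$ for all $k<n$. Compute the shift \eqref{eq:shift} and run Algorithm~\ref{alg:sweep}, both in floating-point arithmetic. If $n=2$, then $\hv_1\le\Lambda\mu$. If $n\ge3$, then
\[
\hv_{n-1}^{\,2}\hv_{n-2}\le\tfrac9{10}\,v_{n-1}^2v_{n-2}.
\]
\end{lemma}

\begin{proof}
Let $\zeta$, $B=B(\zeta)$, $a$, $b$, $\xi$ and $\alpha$ be the exact quantities for the projected list $\uP$, with the square root $\xi$ chosen within $O(\mu)$ of the computed one. The computed value of $\alpha$ is $\alpha_c=\alpha+O(\mu)$. Before renormalization, the computed shift satisfies
\[
\rho=\xi\Bigl(\re\alpha_c\pm i\sqrt{b^2+(\im\alpha_c)^2}\Bigr)+O(\mu),
\]
with the sign determined by $\im\alpha_c$. The expression in parentheses is within $b$ of $\alpha_c$. For either fixed sign it is a $1$-Lipschitz function of $\alpha_c$, and its value at $\alpha$ is an eigenvalue of $\ol\xi B$. In particular $|\rho|=1+O(\mu)$. By \eqref{eq:renorm}, the renormalized shift is nearly-unimodular, and
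\begin{equation}\label{eq:shifterr}
\dist(\urho,\spec B)=O(\mu),\qquad |\urho-a|\le b+O(\mu).
\end{equation}

Take $P'$ from Theorem~\ref{thm:main}(b), and let $\eta=\eta_{n-2}$. Then $u_j'=e^{i\eta}u_j+O(\mu)$ for $n-2\le j\le n$. If $n=2$, put $\zeta'=1$. If $n\ge3$, put
\[
\zeta'=\begin{cases}u_{n-2}'/|u_{n-2}'|,&|u_{n-2}'|\ge1/2,\\ e^{i\eta}\zeta,&|u_{n-2}'|<1/2 .\end{cases}
\]
In all cases $\zeta'=e^{i\eta}\zeta+O(\mu)$. For $n\ge3$ we also have
\[
\bigl|u_{n-2}'-|u_{n-2}'|\zeta'\bigr|=O(\mu)\,(v_{n-2}')^2 .
\]
Indeed, the left side is $0$ in the first case, while in the second it is $O(\mu)$ and $(v_{n-2}')^2>3/4$.

Let $B'$ be the $2\times2$ matrix formed from $P'$ and $\zeta'$. The factor $e^{i\eta}$ cancels in each of its entries, so $\|B'-B\|=O(\mu)$. Both matrices are unitary, so their eigenvalues differ by $O(\mu)$. By \eqref{eq:shifterr}, there is an absolute constant $\theta_0>0$, not depending on $\Lambda$, such that $P'$, $\urho$ and $\zeta'$ satisfy \eqref{eq:H} with $\theta=\theta_0\mu$, and for $n\ge3$ also the condition on $\zeta$ in Lemma~\ref{lem:contract}(ii).

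Set $\Lambda=4000\,\theta_0$. For $k<n$ we have $v_k'\ge v_k/2>2000\,\theta$. If $n=2$, Lemma~\ref{lem:contract}(i) gives $\hv_1\le2\hv_1'\le8\theta\le\Lambda\mu$. If $n\ge3$, Lemma~\ref{lem:contract}(ii) applies to $P'$ with $h=1/2000$. The relative estimates of Theorem~\ref{thm:main}(b) then give the factor $(8/9+0.006)\opr\le9/10$ for the stored lists.
\end{proof}

\subsection{The complete iteration}

\begin{algo}[Square-Root-Free Eigenvalue Iteration]\label{alg:full}
The input is a nearly-unitary list and a tolerance $\epsilon$. Keep a collection of lists, which initially contains only the input. Repeat the following until all lists have order $1$, and then return their $u$-entries $\lambda_1,\dots,\lambda_n$.
\begin{enumerate}
\item If a list of order $m$ has $V_k\le\epsilon^2$ for some $k<m$, compute $\varphi=u_k/|u_k|$ and \emph{split} the list into
\[
(u_1,V_1),\dots,(u_{k-1},V_{k-1}),(\varphi,0)\qquad\text{and}\qquad(\ol\varphi u_j,V_j)_{j=k+1}^m,
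\]
renormalizing the pairs that were changed.
\item Otherwise, choose a list of order at least $2$ and apply Algorithm~\ref{alg:sweep} to it with the shift \eqref{eq:shift}.
\end{enumerate}
\end{algo}

\begin{theorem}[Global Convergence in Floating-Point Arithmetic]\label{thm:conv}
Let $\Lambda\mu\le\epsilon\le1/2$. For every nearly-unitary list of order $n$, with projection $\uP$, Algorithm~\ref{alg:full} terminates after
\[
K\le(n-1)\bigl(8+29\ln(1/\epsilon)\bigr)
\]
sweeps. It uses $O(n^2\log(1/\epsilon))$ operations, of which $O(n\log(1/\epsilon))$ are square roots. The numbers $\lambda_j/|\lambda_j|$ are the eigenvalues of a unitary matrix $U(\uP)+E$ with
\[
\|E\|=O(K\mu+n\epsilon),
\]
and the $\lambda_j$ can be paired with the eigenvalues of $U(\uP)$ with errors $O(K\mu+n\epsilon)$.
\end{theorem}

\begin{proof}
All lists remain nearly-unitary, by Lemma~\ref{lem:local} and \eqref{eq:renorm}. A list is swept only when all its subdiagonal parameters exceed $\epsilon$, so Lemma~\ref{lem:fl} applies to every sweep. A list of order $2$ is therefore split after at most one sweep. For a list of order $m\ge3$, the product $v_{m-1}^2v_{m-2}$ is at most $2$ initially, and it exceeds $\epsilon^3$ whenever a sweep begins. If the list undergoes a $j$th sweep, then $2(9/10)^{j-1}>\epsilon^3$, so
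\[
j<1+\frac{\ln(2/\epsilon^3)}{\ln(10/9)}\le8+29\ln(1/\epsilon).
\]
At most $n-1$ lists of order at least $2$ ever appear. This proves termination and the bound on $K$. Each sweep and each split costs $O(n)$ operations, including $O(1)$ square roots.

Let $A$ be the direct sum of the matrices of the projected lists in the collection. Initially $A=U(\uP)$, and at the end $A=\diag(\lambda_j/|\lambda_j|)$. By Corollary~\ref{cor:back}, a sweep moves $A$ by $O(\mu)$ in the distance $\dd$.

Now consider a split. Replacing the $k$th projected pair by $(\varphi,0)$, with $\varphi$ exact, moves $A$ by $O(\epsilon)$ according to Lemma~\ref{lem:pert}. The $k$th core then has the block $\diag(\varphi,\ol\varphi)$, so the matrix of the list becomes a direct sum. The first summand is the matrix of the first $k$ pairs. The second is $\diag(\ol\varphi,1,\dots,1)$ times the matrix of the remaining pairs. By \eqref{eq:gauge}, it is unitarily similar to the matrix obtained by multiplying each remaining $u_j$ by $\ol\varphi$. Rounding and renormalization change the parameters by $O(\mu)$, which costs another $O(\mu)$ by Lemma~\ref{lem:pert}.

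Adding the contributions of $K$ sweeps and $n-1$ splits gives the bound on $E$. The last assertion follows from the theorem of Bhatia and Davis and from $|\lambda_j|=1+O(\mu)$.
\end{proof}

With $\epsilon$ a fixed multiple of $\mu$ that is at least $\Lambda\mu$, the eigenvalue error is $O(n\mu\log(1/\mu))$. Conversely, let an accuracy $0<\delta\le1/2$ be prescribed and let $n\ge2$. Take $\epsilon$ to be a sufficiently small constant times $\delta/n$, and $\mu$ a sufficiently small constant times $\delta/(n\log(n/\delta))$. Then Theorem~\ref{thm:conv} gives errors at most $\delta$ after $O(n^2\log(n/\delta))$ operations with
\[
\log_2(1/\mu)=\log_2(n/\delta)+\log_2\log(n/\delta)+O(1).
\]
By Lemma~\ref{lem:pert}, this also covers the initial rounding of an exactly unitary list.

\section{Conclusions}

In the standard rounding model, a computed sweep of the square-root-free unitary core-chasing algorithm with a unimodular shift is an exact QR step between unitary lists whose parameters are within $O(\mu)$ of the stored ones, uniformly in the order. The result is mixed, and for a fixed shift it has to be. It reduces the bound on the eigenvalue error of a sweep from $O(n\mu)$ to $O(\mu)$. Its relative form shows that the iteration with the shift \eqref{eq:shift} converges in floating-point arithmetic for every nearly-unitary input, down to a tolerance that does not depend on $n$.

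For a run with $O(n)$ sweeps and a tolerance $O(\mu)$, the total error bound is $O(n\mu)$, where summing over all turnovers gives $O(n^2\mu)$. We report no new experiments, but linear growth agrees with the data for the roots of unity in \cite[Section 6.2]{EABQ}. There the error of the square-root-free method rises from $2.0\times10^{-14}$ to $3.2\times10^{-13}$ as $n$ goes from $1024$ to $16384$. We have not optimized the absolute constants, and the analysis does not cover underflow or shifts off the unit circle.

\end{document}
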